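# Cost-independent Imitation in Optimal Transport on Planar Networks: Unavoidable Bottlenecks and a 2/3 Law for Markov Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation-regularized optimal transport (I-OT) steers a transport plan toward a Markov target that is specified separately from the costs. We ask how evenly such a target can spread goods when the costs vary from edge to edge. On a planar grid with independent Gaussian costs, no target prevents bottlenecks: the sum of squared edge loads grows linearly with the horizon. Let $\beta$ be the ratio of the largest admissible cost deviation to the imitation weight. We prove that the best Markov target has growth rate $\exp(-\beta^{-2/3+o(1)})$ as $\beta\to0$. Entropy regularization achieves at best a power of $\beta$, whereas targets with memory outperform all Markov targets. These results determine the exponent in the trade-off between cost savings and robustness.

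## I. Introduction

A transport plan is vulnerable when a few roads carry much of its freight. Chen et al. [2] used Schrödinger bridges to distribute freight over many routes. Oishi et al. [1] extended this maximum-entropy (MaxEnt) approach to I-OT, in which the plan imitates a time-invariant Markov chain $Q$. A main feature of their formulation is that $Q$ and the costs are supplied independently. However, cost differences accumulate along a route and may draw the freight back into a few corridors.

This study asks how well a target chosen without seeing the costs can resist this effect. For a planar grid, we construct a Markov target that makes the concentration stretched-exponentially small, with exponent $2/3$. We then prove that no Markov target has a larger exponent. The obstruction comes from planarity. Routes that exchange order must meet, and after meeting, two copies of a Markov chain have the same future law.

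With random costs, the I-OT plan is a directed polymer whose reference measure is $Q$. For the simple random walk, planar localization is known at every temperature [3], [4], and Lacoin [5] showed that the free-energy gap has order $\beta^4$. Other fixed reference walks and graphs are treated in [6], [7]. Non-Markov paths with few intersections were constructed in [8], [9] and applied to detection in [10]. To our knowledge, optimization over Markov reference measures has not been considered. Our construction embeds a variant of the diamond lattice [11], [12] in the grid. Our lower bound combines a new intersection inequality with multilinear statistics of the kind used by Berger and Lacoin [13].

Sections II and III describe the model and the problem. Section IV constructs the target, and Section V proves the lower bounds. Section VI interprets the results for logistics, and Section VII concludes.

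## II. Preliminary: I-OT over a planar grid

### A. Imitation-regularized optimal transport

Consider the grid $\{0,\dots,n\}^2$ with edges directed east and north. The supply is at $(0,0)$, the demand is at $(n,n)$, and $T=2n$. We describe a route by the number $x_t$ of northward steps among its first $t$ steps.

More generally, a *path* is an integer sequence with increments in $\{0,1\}$, which we identify with its set of edges. Two paths *meet* at time $t$ if $x_t=x'_t$. Their difference changes by at most one per step, so
$$
(x_s-x'_s)(x_t-x'_t)\le0\ \Longrightarrow\ x\text{ and }x'\text{ meet in }[s,t]. \tag{1}
$$

For a route cost $C$, a target $Q$ and a weight $\alpha>0$, I-OT [1] is the problem
$$
\min_P\ \sum_x C(x)P(x)+\alpha D_{\rm KL}(P\|Q)
$$
over distributions $P$ on routes. Only the law of $Q$ conditioned on the endpoints matters, so we take $Q$ to be supported on routes. The uniform target gives MaxEnt OT.

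We call $Q$ a *Markov target* if $(x_t)$ is a Markov chain under $Q$. Each node can be visited at only one time, and conditioning on the endpoints preserves the Markov property. Hence these are exactly the targets generated by time-invariant stochastic matrices in [1].

The cost $C$ is the sum of the edge costs $c(e)=c_0-\sigma\omega_e$, where the $\omega_e$ are independent standard Gaussian variables. Put $\beta=\sigma/\alpha$ and $\omega(x)=\sum_{e\in x}\omega_e$. The solution is
$$
P(x)=Z^{-1}Q(x)\,e^{\beta\omega(x)-\beta^2T/2}, \tag{2}
$$
where $Z=Z(\omega)$ is the normalizing constant.

### B. Notation and standard tools

For a law $\pi$ on paths, $I$ denotes the number of edges shared by two independent samples, and $E_\pi$ is the corresponding expectation. If $\pi(S)$ is the probability that a sample contains the edge set $S$, then
$$
E_\pi\binom Iq=\sum_{|S|=q}\pi(S)^2 .
$$
We write $H$ for entropy and $\mathrm{MI}$ for mutual information. We use Pinsker's inequality and the following facts.

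- Two independent copies of a discrete variable $Y$ coincide with probability at least $e^{-H(Y)}$, by Jensen's inequality.
- A polynomial $X$ of degree $q$ in Gaussian variables satisfies $\mathbb EX^4\le9^q(\mathbb EX^2)^2$ [14, Ch. 5].
- The *urn walk* starts at $0$ and moves from $y$ to $y+1$ at time $t$ with probability $(y+1)/(t+2)$. Its position at time $t$ is uniform on $\{0,\dots,t\}$ [15]. Over $m$ steps it therefore has $E I\le\sum_{t=1}^m1/t\le2\sqrt m$.

The *reversal* of a path is its image under $(t,y)\mapsto(-t,-y)$, suitably translated. Reversal preserves the set of allowed increments, the Markov property and $I$.

## III. Cost-independent imitation

### A. Formulation

Let $F_e=P(e\in x)$ be the load on edge $e$. The sum $\sum_eF_e^2$ is the variance of the extra cost caused by uncorrelated edge shocks of unit variance. Its square root is the largest extra cost caused by a disaster $\Delta c$ with $\|\Delta c\|_2\le1$. We define the *exposure* by
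$$
\rho(Q,\beta)=\frac1T\,\mathbb E\sum_eF_e^2,\qquad
\bar\rho(Q,\beta)=\max_{0\le b\le\beta}\rho(Q,b).
$$
The second quantity is the guarantee available when $\sigma$ is only an upper bound on the cost deviation. It is nondecreasing in $\beta$.

**Problem 1.** Given $\beta>0$ and a long horizon $T$, minimize $\bar\rho(Q,\beta)$ over Markov targets $Q$ that do not depend on $\omega$.

**Remark 1.** A single route has exposure $1$. The urn walk for $n$ steps, followed by a reversed urn walk, has $\sum_eF_e^2=O(\log T)$. A Markov target that depends on $\omega$ can cancel the exponential factor in (2) and realize this plan. Any positive lower bound that is uniform in $T$ is therefore due to cost independence.

### B. Relation to directed polymers

The identity below is standard for polymers [3]. The second inequality uses Latała's argument for spin glasses [16, Sec. 1.4].

**Proposition 1.** For every target $Q$,
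$$
-\mathbb E\log Z=T\int_0^\beta b\,\rho(Q,b)\,db\le\tfrac12\beta^2T\bar\rho(Q,\beta), \tag{3}
$$
$$
\bar\rho(Q,\beta)\le\frac1{\beta^2T}\log E_Q\,e^{5\beta^2I}. \tag{4}
$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over independent samples from (2) with parameter $b$. Since $\sum_eF_e=T$, Gaussian integration by parts gives
$$
\mathbb E\langle\omega(x)\rangle=b\,\mathbb E\sum_eF_e(1-F_e)=bT(1-\rho(Q,b)). \tag{5}
$$
Thus $\frac{d}{db}\mathbb E\log Z=-bT\rho(Q,b)$, which proves (3).

Put $s=b^2$, and let $I_{kl}$ count the edges shared by samples $k$ and $l$. If $f$ is a nonnegative increasing function of $I_{12}$, integration by parts gives
$$
\tfrac{d}{ds}\mathbb E\langle f\rangle=\mathbb E\langle f\,(I_{12}-2I_{13}-2I_{23}+3I_{34})\rangle\le4\,\mathbb E\langle fI_{12}\rangle .
$$
Here we used $\langle f\rangle\langle I_{12}\rangle\le\langle fI_{12}\rangle$. Hence $\mathbb E\langle e^{(5\beta^2-4s)I_{12}}\rangle$ is nonincreasing on $[0,\beta^2]$. It equals $E_Qe^{5\beta^2I}$ at $s=0$, and by Jensen's inequality it is at least $e^{\beta^2T\rho(Q,b)}$. ∎

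## IV. Provable robustness

By (4), it suffices to construct a long Markov chain whose copies share few edges. The diamond recursion places two lanes in parallel, each consisting of two smaller diamonds in series. In the grid, the lanes must also be moved apart and brought together at almost no cost in intersections. We use smaller diamonds for this purpose as well.

**Proposition 2.** For every integer $J\ge1$, there is a Markov chain with fixed initial and final positions whose duration $\ell$ satisfies $2^J\le\ell\le2^{13}J^214^J$ and for which
$$
E\,e^{\lambda I}\le2,\qquad\lambda=2^{-17}J^{-3}.
$$

*Proof.* Let $m$ be the power of two in $[2^{12}J^2,2^{13}J^2)$, and let $\theta=1/(4J)$. Then $\lambda m\le\theta/4$.

For $0\le j\le J$ we construct a *module of level $j$*. It is a Markov chain with fixed endpoints and two properties:

- At each time, its possible positions lie within $2^j$ consecutive integers.
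- It has $m2^j$ designated *free steps*, at which the increment is surely $0$.

Changing the increment to $1$ at selected free steps adds a deterministic function to the path. This preserves the Markov property and the law of $I$. The module of level $0$ is the constant path of duration $m$.

*Construction.* For $j\ge1$, put $w=2^{j-1}$ and $a=\min(m/2,w)$, and write $w=a2^p$. We first define a *fork*, which leads from one point to two points at distance $w$. Positions below are given up to a common deterministic translation.

1. Run the urn walk for $2a-1$ steps. Its endpoint $k$ is uniform on $\{0,\dots,2a-1\}$ and is called the *lane*. Write $k=ua+r$ with $u\in\{0,1\}$ and $0\le r<a$.
2. For $i=0,\dots,p-1$, lane $k$ runs a module of level $i$, with increment $1$ at its first $k2^i$ free steps. This moves the lane from $k2^i$ to $k2^{i+1}$.
3. For $i=p-1,\dots,0$, lane $k$ runs a module of level $i$, with increment $1$ at its first $(a-1-r)2^i$ free steps. This moves the lane from $uw+r2^{i+1}$ to $uw+r2^i$.
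4. In each half $u$, run the reversed urn walk for $a-1$ steps. It ends at $uw$.

In stage 2, the offsets of consecutive lanes always differ by between $2^i$ and $2^{i+1}$. The lanes are therefore disjoint and lie within $2w$ consecutive integers. In stage 3 the same bounds on the offsets hold within each half. In stages 3 and 4, each half lies within $w$ consecutive integers, and the halves are translates by $w$. Thus the position determines the lane in stages 2 and 3 and the half in stage 4, so the fork is Markov.

The module of level $j$ consists of the fork, then two modules of level $j-1$ in series on each half, and finally the reversed fork. Its free steps are those of the two middle modules. The halves remain translates by $w$, so the chain is Markov and both properties hold.

The durations satisfy $\ell_j\ge2\ell_{j-1}$. A fork therefore lasts at most $2m+2\sum_{i<j}\ell_i\le6\ell_{j-1}$ steps, and $\ell_j\le14\ell_{j-1}$. This gives the bounds on $\ell=\ell_J$.

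*Intersections.* Let $V_j=Ee^{\lambda I}-1$ for the module of level $j$. We prove by induction that
$$
V_j\le\frac\theta2+\frac{j\theta}{2J}.
$$
For $j=0$, we have $V_0\le e^{\theta/4}-1\le\theta/2$.

For $j\ge1$, condition on the halves $u,u'$ chosen by the two copies. Let $I_{\rm urn}$ count their shared edges in stages 1 and 4. Since $I_{\rm urn}\le2m$,
$$
e^{\lambda I_{\rm urn}}\le1+2\lambda I_{\rm urn}\le2.
$$
The conditioning event has probability $1/4$. The conditional mean of $I_{\rm urn}$ is therefore at most $4\cdot2\sqrt m+2\sqrt m=10\sqrt m$.

Stages 2 and 3 contribute only if $p>0$ and the lanes agree, which has conditional probability at most $2/m$. Given equal lanes, these stages are independent of the urn stages and contribute the factor
$$
\prod_{i<p}(1+V_i)^2\le(1+\theta)^{2J}\le2.
$$
The conditional exponential moment of the fork is thus at most $1+\delta$, where
$$
\delta=20\lambda\sqrt m+\frac4m\le\frac{5\theta}{64J}+\frac{\theta}{256J}\le\frac\theta{12J}.
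$$

The same bound holds for the reversed fork, and the three parts of the module are independent given $u,u'$. Since $u=u'$ with probability $1/2$,
$$
1+V_j\le(1+\delta)^2\,\frac{1+(1+V_{j-1})^2}{2}.
$$
Therefore $V_j\le V_{j-1}+\theta^2/2+3\delta\le V_{j-1}+\theta/(2J)$. This completes the induction and gives $V_J\le\theta<1$. ∎

**Theorem 1.** For all sufficiently small $\beta$ and all even $T\ge\exp(\beta^{-2/3})$, there is a Markov target with
$$
\bar\rho(Q,\beta)\le\exp\left(-\beta^{-2/3}/200\right).
$$

*Proof.* Apply Proposition 2 with $J=\lfloor(2^{20}\beta^2)^{-1/3}\rfloor$, so that $5\beta^2\le\lambda$. Follow the chain by an independent copy with east and north exchanged. The pair moves from $(0,0)$ to $(\ell,\ell)$ in the grid. Repeat it independently $\lfloor n/\ell\rfloor$ times, and finish along a fixed path of fewer than $2\ell$ steps.

This target is Markov, and $E_Qe^{5\beta^2I}\le2^{T/\ell}e^{10\beta^2\ell}$. By (4),
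$$
\bar\rho(Q,\beta)\le\beta^{-2}2^{-J}+10\ell/T.
$$
The claim follows from $2^{-20/3}\log2>1/200$ and $2^{-20/3}\log14<1/2$. ∎

## V. Limits of robustness

### A. A finite-window criterion

An *$N$-window* of $Q$ is a mixture of the conditional laws
$$
Q(x_s,\dots,x_{s+N}\mid x_0,\dots,x_s),
$$
where $s$ is fixed and $x_s$ ranges over at most $N$ consecutive integers. Let $\mu_q(Q,N)$ be the infimum of $E_\pi\binom Iq$ over all $N$-windows $\pi$. Every window of a Markov target is Markov.

**Proposition 3.** If $\beta\le1$, $T\ge N$ and $\beta^q\mu_q(Q,N)^{1/2}\ge12\cdot3^q+3$, then
$$
\bar\rho(Q,\beta)\ge(2N)^{-2q-1}.
$$

*Proof.* Let $\mathbf P$ be the joint law of $\omega$ and a route $x$ drawn from (2). Let $\mathbf Q$ be the law under which $x\sim Q$ and $\omega=\xi+\beta1_x$, with $\xi$ an independent standard Gaussian vector. Then $d\mathbf P/d\mathbf Q=1/Z$, so (3) gives
$$
G:=D_{\rm KL}(\mathbf P\|\mathbf Q)\le\tfrac12\beta^2T\bar\rho(Q,\beta). \tag{6}
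$$

Take $L=\lfloor T/N\rfloor$ consecutive periods of length $N$, indexed by $r=0,\dots,L-1$. Let $\mathbf P_r$ be the $\mathbf P$-law of the path and the variables $\omega_e$ in period $r$. Let $\mathbf Q_r$ be their $\mathbf Q$-conditional law given the earlier periods, averaged over the $\mathbf P$-law of those periods. The chain rule and convexity give
$$
\sum_rD_{\rm KL}(\mathbf P_r\|\mathbf Q_r)\le G. \tag{7}
$$

*A statistic for each cell.* Put $k_r=\lfloor x_{rN}/N\rfloor$. Under $\mathbf Q_r$, the law of the path given $k_r=k$ is an $N$-window $\pi_{r,k}$. Define
$$
X_{r,k}=\sum_{|S|=q}a_S\prod_{e\in S}\omega_e,
$$
where $a_S$ is proportional to $\pi_{r,k}(S)$ and $\sum_Sa_S^2=1$. Set $X_{r,k}=0$ if the cell $(r,k)$ has probability zero.

Under $\mathbf Q_r$, given $k_r=k$, the mean of $X_{r,k}$ is
$$
\beta^q\Big(\sum_S\pi_{r,k}(S)^2\Big)^{1/2}\ge12\cdot3^q+3.
$$
Its second moment is at most $\Lambda:=(2N)^q$. Indeed, given the path, the Cauchy–Schwarz inequality bounds the squared coefficient of $\prod_{e\in U}\xi_e$ by $N^q\sum_{S\supseteq U}a_S^2$, and each $S$ has $2^q$ subsets.

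Let $Y_r$ be $X_{r,k_r}$ clipped to $[0,\Lambda]$. Since $Y_r\ge X_{r,k_r}-X_{r,k_r}^2/\Lambda$, its $\mathbf Q_r$-mean is at least $12\cdot3^q+2$. Pinsker's inequality and (7) yield
$$
\mathbb E_{\mathbf P}\sum_rY_r\ge(12\cdot3^q+2)L-\Lambda\sqrt{LG/2}. \tag{8}
$$

*An upper bound over all routes.* We use a counting argument familiar from greedy lattice animals [17]. For $h\ge1$, mark the cell $(r,k)$ if $X_{r,k}>h$. Under $\mathbf P$, the vector $\omega$ is standard Gaussian. Each cell is therefore marked with probability at most $p=9^qh^{-4}$, and marks in different periods are independent.

The sequence $(k_r)$ is nondecreasing in $\{0,\dots,L-1\}$. For $l\le L$, the probability that some route visits $l$ marked cells is thus at most
$$
\binom Ll\binom{2L}lp^l\le2^{-l}(z/l)^{2l},\qquad z=6L\sqrt p.
$$
For $l\ge z$ this is at most $2^{-l}z$. The expected maximum number of marked cells on a route is therefore at most $2z=12\cdot3^qLh^{-2}$. Integrating over $h$, with the bound $L$ for $h<1$, gives
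$$
\mathbb E_{\mathbf P}\sum_rY_r\le(12\cdot3^q+1)L.
$$
Comparison with (8) gives $G\ge2L/\Lambda^2\ge T/(N\Lambda^2)$. The claim follows from (6). ∎

### B. Intersections of planar Markov chains

Let $M_q(N)$ be the infimum of $E\binom Iq$ over all $N$-step Markov chains with increments in $\{0,1\}$ and a fixed initial position. The next result shows that the power $J^3$ in Proposition 2 cannot be lowered. Its proof distinguishes two cases. If the chain spreads slowly, two copies stay together often. If it spreads quickly, they cross often, and each crossing restarts the problem at a smaller scale.

**Proposition 4.** Fix $\varepsilon\in(0,1)$ and $q\ge2$. There is a constant $C$ such that, for every sufficiently large integer $J$, some $N\le e^{CJ\log J}$ satisfies
$$
M_q(N)\ge C^{-1}J^{(3-\varepsilon)(q-1)}.
$$

*Proof.* Throughout, $J$ is large in terms of $\varepsilon$ and $q$. For an integer $N_0$ with $q\le N_0\le e^{J^2}$, put
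$$
K=\lceil\log^6J\rceil,\qquad B_j=N_0K^{4j},\qquad N_1=2^{2J+1}B_J.
$$
We prove that
$$
M_q(N_1)\ge\min\left\{2^{-q-2}J^{(3-\varepsilon)(q-1)},\ J^{\varepsilon/2}M_q(N_0)\right\}. \tag{9}
$$
Since $M_q(q)\ge2^{-q}$ and $\log(N_1/N_0)=O(J\log J)$, applying (9) $\lceil6q/\varepsilon\rceil$ times proves the proposition.

Fix a chain of length $N_1$. For $0\le i<J$, let $A_i=2^{J+i}B_J$ and $\mathcal T_i=[A_i,2A_i)$. For $1\le D\le B_J$, define
$$
h_i(D)=\frac1{A_i}\sum_{s\in\mathcal T_i}H(x_{s+D}\mid x_s).
$$
Each entropy is at most $\log(D+1)\le2J^2$. Shifting $\mathcal T_i$ by at most $qB_J$ therefore changes this average by at most $2qJ^22^{-J}\le1/J$.

**Case 1: $\sum_{D\le B_J}e^{-h_i(D)}\ge J^{3-\varepsilon}$ for some $i$.**

Take $t_1\in\mathcal T_i$ and $t_{k+1}=t_k+D_k$ with $1\le D_k\le B_J$. The edges used at steps $t_1,\dots,t_q$ have joint entropy at most
$$
q\log2+\log(2A_i)+\sum_{k<q}H(x_{t_{k+1}}\mid x_{t_k}).
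$$
Sum the probability that two copies share these edges over $t_1$. By Jensen's inequality, the sum is at least $2^{-q-2}\prod_{k<q}e^{-h_i(D_k)}$. Summing over $D_1,\dots,D_{q-1}$ gives the first bound in (9).

**Case 2: $\sum_{D\le B_J}e^{-h_i(D)}<J^{3-\varepsilon}$ for every $i$.**

For each $i$, at least half of the indices $j\in\{0,\dots,J-1\}$ satisfy $\sum_{B_j\le D<2B_j}e^{-h_i(D)}\le2J^{2-\varepsilon}$. Fix such a pair $(i,j)$. Choose $D_1\in[B_j,2B_j)$ such that $h:=h_i(D_1)$ satisfies
$$
e^h\ge\frac{B_j}{2J^{2-\varepsilon}}. \tag{10}
$$
Put $D_k=K^{k-1}D_1$ and $Y_k=x_{s+D_k}$ for $k\le4$. Let $\mathcal E_s$ be the event that two paths meet in both $[s+D_1,s+D_2]$ and $[s+D_3,s+D_4]$. All averages over $s$ below are uniform on $\mathcal T_i$.

*Step 1: The $Y_k$ are nearly independent given $x_s$.* For $D\in\{D_1,D_2,D_3\}$ and $2\le r\le K$, the Markov property gives
$$
\begin{aligned}
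\mathrm{MI}(x_{s+D};x_{s+KD}\mid x_s)&\le\mathrm{MI}(x_{s+D};x_{s+rD}\mid x_s)\\
&=H(x_{s+rD}\mid x_s)-H(x_{s+rD}\mid x_{s+D}).
\end{aligned}
$$
The average of the right-hand side is at most $h_i(rD)-h_i((r-1)D)+1/J$. Average also over $r$ and sum over the three values of $D$. The sums telescope, and (10) gives $h_i(D_4)-h\le\log(4K^3J^2)\le3\log J$. Hence
$$
\frac1{A_i}\sum_{s\in\mathcal T_i}\sum_{k=1}^3\mathrm{MI}(Y_k;Y_{k+1}\mid x_s)\le\frac{3\log J}{K-1}+\frac3J\le\frac4{\log^5J}. \tag{11}
$$
By the Markov property, the inner sum is the mean KL divergence of the law of $(Y_1,\dots,Y_4)$ given $x_s$ from the product of its marginals.

*Step 2: $Y_1$ is often spread out.* Let $p(y)$ be the law of $Y_1$, and let $p(y\mid v)$ be its law given $x_s=v$. Put $\eta=1/(8\log J)$. Call $y$ *good for $v$* if
$$
p(y\mid v)\le e^{1-h}\quad\text{and}\quad p(y)\ge\frac{\eta}{3A_i}.
$$

With $s$ uniform, the variable $\iota=-\log p(Y_1\mid x_s)$ has mean $h$. It exceeds $\log(D_1+1)+u$ with probability at most $e^{-u}$. By (10), $d:=\log(D_1+1)-h\le2\log J$. Therefore
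$$
1\le E(\iota-h+1)_+\le(d+2)\Pr(\iota\ge h-1)+e^{-1}.
$$
The first condition thus holds with probability at least $2\eta$. The second fails with probability at most $\eta$, because $Y_1$ takes at most $3A_i$ values. So $Y_1$ is good for $x_s$ with average probability at least $\eta$.

*Step 3: Two copies started together cross twice.* Consider the *restarted pair*, in which $x_s=x'_s=v$ is drawn from the law of $x_s$ and the two futures are conditionally independent. Let $g(s,v)$ be the conditional probability that $Y_1$ is good.

Suppose first that all eight variables $Y_k,Y'_k$ were conditionally independent. The differences $Y_k-Y'_k$ would then be independent and symmetric. With probability at least $g(s,v)^2/4$, both $Y_1$ and $Y'_1$ would be good and
$$
(Y_1-Y'_1)(Y_2-Y'_2)\le0,\qquad(Y_3-Y'_3)(Y_4-Y'_4)\le0.
$$
These inequalities imply $\mathcal E_s$ by (1). By (11) and Pinsker's inequality, passing to the true law costs at most $2\log^{-5/2}J$ on average.

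A *block of level $j$* is a time interval $[rB_j,(r+1)B_j)$ with $r$ an integer. Call $s$ *aligned* if $[s,s+D_4]$ lies in one block of level $j+1$. At most a fraction $2/K$ of $\mathcal T_i$ is not aligned. Jensen's inequality and Step 2 now give
$$
\frac1{A_i}\sum_{s\text{ aligned}}\Pr\nolimits_{\rm restart}(\mathcal E_s,\ Y_1,Y'_1\text{ good})\ge\frac{\eta^2}4-\frac2{\log^{5/2}J}-\frac2K\ge\frac{\eta^2}8. \tag{12}
$$

*Step 4: Transfer to independent copies.* For all $y,y'$, the definition of a good value gives
$$
\sum_v\Pr(x_s=v)\,p(y\mid v)\,p(y'\mid v)\,1\{y,y'\text{ good for }v\}\le\frac{3A_ie^{1-h}}\eta\,p(y)p(y').
$$
By the Markov property, the probability of $\mathcal E_s$ given $(Y_1,Y'_1)$ is the same for the restarted pair and for two independent copies. Thus (12) implies, for independent copies,
$$
\sum_{s\text{ aligned}}\Pr(\mathcal E_s)\ge\frac{\eta^3e^{h-1}}{24}. \tag{13}
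$$

*Step 5: Counting distinct meetings.* Consider the blocks of levels $0,\dots,J$ inside $[0,2^{2J}B_J)$. Call a block *occupied* if the independent copies meet in it. The occupied blocks form a forest under inclusion, whose leaves have level $0$.

If $s$ is aligned and $\mathcal E_s$ occurs, then the block of level $j+1$ containing $s$ has at least two occupied children, since $D_3-D_2\ge B_j$. Each such branching block accounts for at most $B_{j+1}$ values of $s$. By (10) and (13), the expected number of branching blocks of level $j+1$ in $\mathcal T_i$ is at least
$$
\frac{\eta^3}{48eK^4J^{2-\varepsilon}}.
$$
There are at least $J^2/2$ admissible pairs $(i,j)$, and they concern distinct blocks. A forest has at least as many leaves as branching nodes. The expected number of occupied blocks of level $0$ is therefore at least
$$
\frac{\eta^3J^\varepsilon}{96eK^4}\ge2J^{\varepsilon/2}.
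$$

After the first meeting in such a block, the two paths are independent copies of a Markov chain started at one point. Their next $N_0$ steps contain on average at least $M_q(N_0)$ sets of $q$ shared edges. Each set is counted for at most two blocks. Hence $E\binom Iq\ge J^{\varepsilon/2}M_q(N_0)$, which proves (9). ∎

### C. The optimal exponent

**Theorem 2.** Fix $\varepsilon>0$. For all sufficiently small $\beta$ and all even $T\ge\exp(\beta^{-2/3-\varepsilon})$,
$$
\exp\left(-\beta^{-2/3-\varepsilon}\right)\le\inf_{Q\text{ Markov}}\bar\rho(Q,\beta)\le\exp\left(-\beta^{-2/3}/200\right).
$$

*Proof.* The upper bound is Theorem 1.

In a $2N$-window of a Markov target, each of the first $N$ steps uses one of at most $6N$ edges. Two copies share that edge with probability at least $1/(6N)$, and they then restart from a common point. Counting sets of shared edges by their first element gives
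$$
\mu_{q+1}(Q,2N)\ge M_q(N)/6.
$$

Choose $\varepsilon'\in(0,1)$ and $q\ge2$ such that
$$
\frac{2(q+1)}{(3-\varepsilon')(q-1)}<\frac23+\frac\varepsilon2 .
$$
Apply Proposition 4 with $\varepsilon'$, $q$ and $J=\lceil\beta^{-2/3-\varepsilon/2}\rceil$. Then $\beta^{2(q+1)}\mu_{q+1}(Q,2N)\to\infty$ as $\beta\to0$, uniformly in $Q$. Moreover, $\log N=O(J\log J)=o(\beta^{-2/3-\varepsilon})$, so $T\ge2N$. Proposition 3 yields
$$
\bar\rho(Q,\beta)\ge(4N)^{-2q-3}\ge\exp\left(-\beta^{-2/3-\varepsilon}\right).\qquad∎
$$

We next compare Markov targets with the uniform target and with targets that have memory.

**Theorem 3.** There is a constant $c>0$ with the following property. For every $\varepsilon>0$, all sufficiently small $\beta$ and all even $T\ge\exp(\beta^{-2-\varepsilon})$, the uniform target satisfies $\bar\rho(Q,\beta)\ge c\beta^{40}$, and
$$
\exp\left(-\beta^{-2-\varepsilon}\right)\le\inf_{Q\text{ arbitrary}}\bar\rho(Q,\beta)\le\exp(-c/\beta). \tag{14}
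$$

*Proof.* Under the uniform target, $x_{t+D}-x_t$ is hypergeometric given $x_t$, with variance at most $D/4$. By Chebyshev's inequality, two copies that meet at time $t$ share the edge at step $t+D$ with probability $\Omega(D^{-1/2})$. In an $N$-window, the edge at any given step is shared with probability at least $1/(4N)$. Hence $\mu_2(Q,N)=\Omega(\sqrt N)$. Proposition 3 applies with $q=2$ and $N=O(\beta^{-8})$, which proves the first claim.

For an arbitrary target, take steps $t_1<\dots<t_q$ of an $N$-window with $t_1<N/2$ and gaps $D_k\le N/(2q)$. The corresponding tuple of edges has at most $2^{q+1}N\prod_k(D_k+1)$ possible values. Summing the reciprocals gives $\mu_q(Q,N)=\Omega_q(\log^{q-1}N)$. Choose $q$ with $2q/(q-1)<2+\varepsilon/2$, and let $N=\lceil\exp(\beta^{-2-\varepsilon/2})\rceil$. Proposition 3 gives the lower bound in (14).

For the upper bound, we use the process of Häggström and Mossel [9], in the form of [10, Lemma 2.3 and (2.18)]. After converting its steps to $\{0,1\}$, it gives, for each $N>4$, a random path from $0$ such that
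$$
\Pr(x_{t+k}=y\mid x_0,\dots,x_t)\le\frac{60\log_2N}{k},\qquad1\le k\le N.
$$
Successive conditioning shows that $E\binom Ir\le W^r$ over $N$ steps, where $W=O(\log^2N)$. Hence $E(1+z)^I\le2$ for $0\le z\le1/(2W)$.

Extend the path by $x_{N+t}=t+x_{N-t}$ for $0\le t\le N$. This returns it to the diagonal and doubles $I$. If $N=\lfloor e^{c'/\beta}\rfloor$ with $c'$ small, the extended path satisfies $Ee^{5\beta^2I}\le2$. Concatenating independent copies as in Theorem 1 gives $\bar\rho\le\beta^{-2}/N+10N/T$. ∎

**Remark 2.** The lower bound in (14) also holds for $\rho(Q,\beta)$, without the maximum over $b$. Under $\mathbf P$, the law of $\omega$ given $x$ has density proportional to $1/Z$ with respect to the standard Gaussian shifted by $\beta1_x$. The Gaussian logarithmic Sobolev inequality [18] bounds relative entropy by half the relative Fisher information. On average over $x$, this bound equals
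$$
\tfrac12\mathbb E|\nabla\log Z|^2=\tfrac12\beta^2T\rho(Q,\beta).
$$
Thus (6) holds with $\rho$ if $\mathbf Q$ is built from the averaged plan $\mathbb EP$ instead of $Q$. The rest of the proof applies to the windows of $\mathbb EP$. This law need not be Markov, so we claim the lower bound of Theorem 2 only for $\bar\rho$.

## VI. Application to logistics

### A. Bottlenecks

Write $\rho=\rho(Q,\beta)$. Since $\sum_eF_e=T$, the edges with load below $\rho/2$ contribute at most $\rho T/2$ to $\sum_eF_e^2$. In expectation, at least $\rho T/2$ edges therefore each carry a fraction $\rho/2$ or more of all freight. For fixed small $\beta$, Remark 2 bounds $\rho$ below independently of $T$, for every target. The number of bottlenecks thus grows linearly with the distance, although the grid offers ever more parallel roads.

### B. Cost savings and robustness

By (5), the expected cost per step is
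$$
c_0-\sigma\beta\,(1-\rho(Q,\beta)).
$$
At small exposure, the plan saves about $\sigma\beta$ per step relative to a plan that ignores the costs.

Suppose that the planner requires $\bar\rho\le\delta$ on long horizons and chooses both $\alpha$ and a Markov target. By Theorem 2, the best attainable saving per step is
$$
\sigma\,(\log(1/\delta))^{-3/2+o(1)}\qquad(\delta\to0).
$$
By Theorem 3, MaxEnt OT saves only $O(\sigma\delta^{1/40})$, while a target with memory can save $\Omega(\sigma/\log(1/\delta))$.

These statements are asymptotic, and the constants in the proofs are too large for direct use on practical networks. The exponent $40$ is also crude. The results of [5] for node costs suggest that the exposure of MaxEnt OT has order $\beta^2$.

## VII. Conclusion

We showed that a cost-independent target cannot eliminate bottlenecks on a planar grid with random costs. Within the Markov class of [1], the smallest exposure is $\exp(-\beta^{-2/3+o(1)})$, and an explicit recursive target attains this exponent. Imitation therefore improves on entropy regularization by more than any power of $\beta$, and the Markov restriction has a provable price.

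We have not determined whether $\varepsilon$ can be removed from Theorem 2, or whether its lower bound holds at each single value of $\beta$. Networks with many supply and demand nodes, where the coupling also responds to the costs, are a further subject for study.
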